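# Online Interval Coloring with (5/2 + ε)ω + polylog n Colors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In online interval coloring, intervals arrive one at a time together with their endpoints. Each must be colored at once so that intersecting intervals get different colors. Kierstead and Trotter showed in 1981 that 3ω − 2 colors are necessary and sufficient, where ω is the clique number. Prompted by work on the removable knapsack problem with integer sizes, we ask how much of this bound survives when the input has limited resolution or length. For each ε > 0 we give a deterministic algorithm that colors n arbitrary real intervals with at most (5/2 + ε)ω + O_ε(log¹⁴ n) colors. The same bound, with N in place of n, holds for any number of intervals with endpoints in {1, …, N}. The constant 5/2 is optimal, even for randomized algorithms. In particular, forcing a ratio above 5/2 by any fixed amount takes a number of intervals exponential in a power of ω.

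**key words:** online algorithm, interval coloring, integer endpoints, competitive analysis.

## 1. Introduction

In the online interval coloring problem, a player is shown closed intervals one after another and gives each a permanent color before seeing the next. Intersecting intervals must receive different colors, and the aim is to use few colors. With endpoints in {1, …, N} this is a packing problem: a bin has N slots, an item asks for specified consecutive slots, and a color is a bin.

The offline optimum of an input σ is its clique number ω(σ), the largest number of intervals through one point. Let ALG(σ) be the number of colors used by an algorithm ALG. The asymptotic competitive ratios of the algorithm and of the problem are

$$R_{ALG}=\limsup_{\omega\to\infty}\frac{\sup\{ALG(\sigma):\omega(\sigma)\le\omega\}}{\omega},\qquad R=\inf_{ALG}R_{ALG}.$$

The following classical theorem gives R = 3.

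**Theorem 1.** ([3], [4]) *A deterministic online algorithm colors every input of clique number ω with at most 3ω − 2 colors, and every deterministic online algorithm can be forced to use that many.*

Fujiwara, Hanji, and Yamamoto [1] pointed out that a computer works with a finite set of numbers, and that an algorithm may profit from this. They determined the competitive ratio of the online removable knapsack problem for unweighted items of integer size, for each capacity N. The profit turned out to be temporary: as N grows, the ratio converges to the golden ratio, which is its value for real sizes [2].

Their work raises two questions. Can limited resolution give an advantage that does not vanish? If it can, how large must an input be before the classical bound becomes true? For interval coloring we show that the advantage is permanent, and that it persists until the resolution and the length of the input are both exponential in a power of ω.

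### 1.1 Our Contribution

Our main theorem is the following. Logarithms are to base 2.

**Theorem 2.** *(I) For every ε ∈ (0, 1] there is a deterministic online algorithm that colors every input of clique number ω with at most*

$$\max\Big\{\big(\tfrac52+\varepsilon\big)\,\omega,\ \ C\,\varepsilon^{-29}\log^{14}(2\nu)\Big\}$$

*colors. Here ν is the number of distinct left endpoints and C is an absolute constant. The algorithm is told neither ω nor ν.*

*(II) For every ε > 0 there is an N such that, for all large ω, every deterministic or randomized online algorithm uses at least (5/2 − ε)ω colors in expectation on some input with clique number at most ω and endpoints in {1, …, N}.*

Part (II) is Lemma 1 of Section 3, and part (I) is Lemma 2 of Section 4. The lower bound adapts a construction of Chybowska-Sokół et al. [5]. The main work is the upper bound, which places no restriction on the lengths or positions of the intervals.

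An input of n intervals has ν ≤ n. An input with endpoints in {1, …, N} has ν ≤ N and consists of at most Nω intervals. Hence we obtain the following.

**Corollary 1.** *Let f(ω) → ∞ and log f(ω) = o(ω^{1/14}). Consider the inputs of clique number at most ω that (a) consist of at most ωf(ω) real intervals, or (b) have endpoints in {1, …, f(ω)}. On either class the optimal number of colors is (5/2 + o(1))ω, with or without randomization.*

Thus the right constant is 5/2, for example, on inputs of at most ω² or 2^{ω^{1/15}} intervals. Some restriction on f is necessary, since 3ω − 2 colors can be forced on a grid of 2^{O(ω²)} points (see the note in Section 3).

Let R_N be the ratio of the problem with endpoints in {1, …, N}. In contrast to [1], its limit is not the ratio for real data.

**Corollary 2.** *R_N ≤ 5/2 for every N, and lim_{N→∞} R_N = 5/2 < 3 = R.*

### 1.2 Related Works

Theorem 1 is due to Kierstead and Trotter [3] and, independently, to Chrobak and Ślusarek [4]. Leonardi and Vitaletti [7] showed that randomization does not lower the ratio 3 on unrestricted inputs. For unit intervals First-Fit uses at most 2ω − 1 colors [4], [8].

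The closest earlier work is that of Chybowska-Sokół, Gutowski, Junosza-Szaniawski, Mikos, and Polak [5], on intervals with lengths in [1, s]. They observed that the adversary of [3] needs lengths that grow with ω. They proved lower bounds tending to 5/2 as s grows, and gave an algorithm with ratio 1 + s, which is better than 3 for s < 2. Curbelo [6] raised the lower bound to 3 − ε for algorithms that see only the graph and not the endpoints. We know of no earlier ratio below 3 for polynomially many intervals of arbitrary lengths.

Our algorithm takes from [3] the idea of passing an interval upward through levels, together with a point that certifies a large clique. It also uses the median splitting rule of B-trees [9].

## 2. Preliminaries

### 2.1 Problem Statement

An input is a finite sequence of bounded closed intervals. Intervals may repeat and may consist of one point. The player sees the endpoints of each interval when it arrives. For bookkeeping, our algorithm also colors some one-point intervals that are not part of the input. We call these *dummies*.

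### 2.2 Evaluation of Algorithms

A randomized algorithm is evaluated by its expected number of colors on a fixed input. The ratios R and R_N refer to deterministic algorithms. Our upper bound compares the number of colors with the number of input intervals through a single point, which is at most ω.

## 3. Lower Bound

**Lemma 1.** *For every integer k ≥ 3 there is an N = 2^{O(k³)} with the following property. For every integer w ≥ 1 and every randomized online algorithm, some input with endpoints in {1, …, N} and clique number at most kw forces at least (5k/2 − 6)w colors in expectation.*

Theorem 2 (II) follows by taking k large and w = ⌊ω/k⌋. The construction is essentially that of [5], which builds on [3]. We include it to obtain integer endpoints and to cover randomized algorithms.

*Proof.* For a random set X of colors, let μ(X) be its expected size. The adversary's choices depend only on such expectations, so it produces a fixed input. It stops if the expected number of colors ever exceeds 3kw, and we may assume that this does not happen.

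Put d = 3k², N₁ = 1, and N_{i+1} = 4^d(N_i + 1) + 1. We prove the following claim for i = 1, …, k. In any unused block of N_i consecutive integers, the adversary can present intervals of clique number at most iw whose set of colors has μ-value at least

$$g_i = w+(i-1)\big(\tfrac52-\tfrac4k\big)w .$$

This suffices, because g_k ≥ (5k/2 − 6)w and N_k = 2^{O(k³)}.

For i = 1, present w copies of one point. For the step from i to i + 1, form 4^d sub-blocks of N_i integers, with one free integer before, between, and after them. Apply the claim in each sub-block.

Regard the sub-blocks, from left to right, as the leaves of a complete 4-ary tree. Associate with each node the set of colors used in its leaves. Suppose that every internal node had a child whose μ-value was smaller by more than w/k. Descending d times from the root would then give a negative value. Hence some node has a set U, and its children have sets U₁, …, U₄, such that

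$$\mu(U\setminus U_t)\le w/k\quad(t=1,\dots,4),\qquad \mu(U)\ge g_i .$$

Let p₀ < ⋯ < p₄ be the free integers that delimit the four children. Present w copies of [p₀, p₁] and w copies of [p₃, p₄]. Let X and Y be their sets of colors.

(i) If μ(X ∩ Y) ≤ w/2, present w copies of [p₁, p₃]. Their colors avoid X ∪ Y.

(ii) Otherwise, present w copies of [p₁, p₂] and w copies of [p₂, p₃]. They receive 2w distinct colors, all outside X ∩ Y.

In both cases the set V of colors on the intervals presented in this step has μ(V) ≥ 5w/2. Each of these intervals contains all the sub-blocks of some child. Therefore V ∩ U is contained in the union of the sets U ∖ U_t, and

$$\mu(U\cup V)\ge g_i+\tfrac52w-\tfrac4k w=g_{i+1}.$$

A point of a sub-block lies in at most iw + w intervals, and any other point lies in at most 2w. This proves the claim. □

*Note.* For a deterministic algorithm take w = 1, k = ω, and d = 3ω + 1. The descent now finds a node with U₁ = ⋯ = U₄ = U, and both cases add three colors outside U. This recovers the bound 3ω − 2 of Theorem 1 with N = 2^{O(ω²)}.

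## 4. Upper Bound

**Lemma 2.** *For ε ∈ (0, 1], the algorithm of Section 4.4 with q = ⌈365/ε⌉ colors every input properly, with at most max{(5/2 + ε)ω, O(q²⁹ log¹⁴(2ν))} colors.*

The lemma is proved in Section 4.5, using Lemmas 3–7.

### 4.1 Kierstead and Trotter's Algorithm Revisited

The algorithm of [3] has levels of three colors each. An interval passes a level only if it contains a point that has collected one interval per level so far. We replace the level by a *palette* of five colors, in which a point collects two intervals.

A *cell* of a palette consists of an open interval (u, v), called its *domain*, and two lists A and B of at most two colored intervals each. The intervals of A contain u and those of B contain v. At least one of the following conditions must hold.

- The cell is *covered*: every point of (u, v) lies in an interval of A ∪ B.
- The cell is *linked*: A has two colors, B has two colors, and exactly one color is common to both.

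A palette starts with one linked cell with domain (−∞, ∞), whose lists consist of dummies at −∞ and at ∞. For a point x in the domain of a cell, let cov(x) be the number of intervals of A ∪ B that contain x.

A *split* of the cell at x receives max{0, 2 − cov(x)} new intervals, each containing x and contained in (u, v). It receives them one at a time and colors each on receipt. Let E be the set of new intervals, and let A_x and B_x consist of the intervals of A and B that contain x. When the split is finished, the cell is replaced by

$$C^-=\big((u,x),\,A,\,B_x\cup E\big)\quad\text{and}\quad C^+=\big((x,v),\,A_x\cup E,\,B\big).$$

No other operation is applied to a cell while its split is unfinished.

**Lemma 3.** *Splits can be carried out so that C⁻ and C⁺ are cells. In any sequence of splits starting from the initial cell, intersecting intervals receive different colors.*

*Proof.* The new lists have at most two intervals. An interval of A ∪ B ∪ E that meets the domain of a new cell belongs to the lists of that cell. By induction, every previously colored interval that meets the domain of a cell is in its lists. Hence a new interval only has to be compared with A ∪ B ∪ E.

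(I) Suppose that cov(x) ≥ 2, so that nothing is colored. If B_x is nonempty, then C⁺ is covered. Otherwise A_x = A, and C⁺ inherits the condition of the old cell. The argument for C⁻ is symmetric.

(II) Suppose that cov(x) = 1, say A_x = {J}, and let Y be the new interval. Then C⁻ is covered by J. If the old cell is covered or Y meets an interval of B, then C⁺ is covered. In that case we give Y a color that does not occur in A ∪ B.

Otherwise the old cell is linked and Y meets no interval of B. If the color of J occurs in B, give Y a color that does not occur in A ∪ B. If it does not, give Y the color that occurs in B but not in A. Either way the coloring is proper and C⁺ is linked.

(III) Suppose that cov(x) = 0. Then the cell is linked. Name the colors so that A has {1, 2} and B has {1, 3}. The first new interval F gets color 4. The second new interval Y is colored as follows.

| F ∪ Y meets intervals of | neither list | B only | A only | both lists |
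|---|---|---|---|---|
| color of Y | 1 | 2 | 3 | 5 |

This coloring is proper. If F ∪ Y meets an interval of A, then C⁻ is covered. Otherwise Y has color 1 or 2, and C⁻ is linked. Likewise, either C⁺ is covered, or Y has color 1 or 3 and C⁺ is linked. □

We shall use two immediate facts. First, no dummy meets the domain of a cell. Second, at a point of C⁻ or C⁺, the value of cov is its old value plus the number of intervals of E containing that point.

### 4.2 Why Rounding Is Not Enough

Lemma 3 would suffice if intervals arrived in identical pairs. In general, case (III) leaves a cell waiting for a second interval that may never come. Rounding intervals outward to a coarse grid creates repetitions, but it can also turn many disjoint intervals into a clique.

We therefore never enlarge an interval. Section 4.3 pairs intervals that contain the same points of a small fixed set, and keeps spare cells to absorb the waiting. Section 4.4 chooses these small sets online. To keep them small, it lets some points pass a group of palettes without collecting intervals there. Section 4.5 shows that a point can receive this favor often only if the input is very long.

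### 4.3 Upper Bound for a Fixed Set of Points

**Lemma 4.** *Let D be an open interval, and let M ⊂ D have fewer than P points. Let b > P¹² palettes be given, each with a cell whose domain contains D. There is an online procedure, called a* session *with* members *M, that serves requests (I, x), where I ⊂ D is an input interval and x ∈ I ∩ M. We say that the request* names *x. The session answers each request in one of two ways:*

- *it colors I from one of the palettes; or*
- *it returns a point y ∈ I, named by this or an earlier request, that lies in at least 2b − 3P¹² input intervals already colored from these palettes.*

*The session changes the cells only by splits at named points.*

*Proof.* **(I) Reserve and plan.** The *profile* of a cell is the restriction of cov to the members in its domain. Each interval of A contains a prefix of these members, and each interval of B contains a suffix. So at most P⁴ profiles are possible for a given set of members.

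Classify the b given cells by their profiles. From each class put P⁸ cells into a *reserve*, or the whole class if it is smaller. Let C₁, …, C_{b′} be the remaining cells, so that b′ ≥ b − P¹².

The session keeps private copies of C₁, …, C_{b′}, called the *plan*. Splits in the plan do not color the input. The cells descending from the copy of C_i form *row* i, and the points at which they were split are the *pins* of row i.

The *label* of a plan cell is (π, u, v, f). Here π is the profile of its ancestor C_i, and f is its own profile. The points u and v are the ends of its domain, where an end that is not a member is recorded as −∞ or ∞. There are at most P⁶ labels for each π, and f ≥ π on M ∩ (u, v).

A real cell *fits* this label if its domain meets D exactly in (u, v) ∩ D and its profile is at most f. The session maintains a *stock* of real cells, each tagged with a label that it fits. Initially the stock is C₁, …, C_{b′}.

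**(II) Serving a request.** The *trace* of I is I ∩ M. There are fewer than P² possible traces. An unfinished real split will be called a *promise* and will be associated with a trace. The request (I, x) is served by Algorithm 1.

> **Algorithm 1: a session serves (I, x).**
>
> 1. If there is a promise for the trace of I, finish that split with I and stop.
> 2. Set y ← x. For i = 1, …, b′ do the following.
>    - (a) If I contains a pin of row i, set y to such a pin.
>    - (b) Otherwise I lies in the domain of a plan cell of row i. Let c be the value of cov(y) in that cell. Split it at y, using max{0, 2 − c} copies of I. Remove a real cell with the same label from the stock and split it at y as described below. If c ≤ 1, stop.
> 3. Return y.

In step 2(b), the real cell has cov(y) ≤ c and its domain contains I. Its split is fed as follows.

- If c ≥ 2, it receives only dummies at y, as many as it needs.
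- If c = 1, it receives I, followed by a dummy at y if it needs a second interval.
- If c = 0, it receives I and becomes a promise for the trace of I.

A later interval I′ ⊂ D with the same trace contains y and contains neither u nor v. So I′ lies in the domain of the promised cell, and step 1 is legal. Step 1 also ensures that there is at most one promise for each trace.

When a real split is finished, its two cells enter the stock, tagged with the labels of the two corresponding plan cells. They fit these labels. Indeed, the split received at most as many input intervals as the plan received copies, the traces agree, and dummies do not affect profiles.

**(III) Replenishing the stock.** Step 2(b) may find no cell with the required label s = (π, u, v, f) in the stock. In that case we *make* one. Take an unused reserve cell with profile π, and split it with dummies at whichever of u and v are finite. The part between u and v has profile π ≤ f, so it fits s.

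We show that the reserve suffices. Let made(s) be the number of cells made so far for label s. Let delayed(s) be the number of current promises that will deliver a cell tagged s. Let stock(s) and plan(s) count the cells with label s in the stock and in the plan. Every operation preserves the identity

$$\mathrm{stock}(s)=\mathrm{plan}(s)+\mathrm{made}(s)-\mathrm{delayed}(s).$$

A cell is made only when stock(s) = 0 and plan(s) ≥ 1. At that moment made(s) < delayed(s) < P². Hence at most P² cells are made for each label, and at most P⁸ for each π. A class that is represented in the plan has exactly P⁸ reserve cells.

**(IV) The returned point.** After iteration i of step 2, the point y belongs to I and is a pin of row i. A new pin of row i is therefore a pin of row i − 1, or the named point x if i = 1. By induction, every pin is a named point and is a pin of all earlier rows. In particular, all splits are at named points, and a returned point y is a pin of every row.

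In each row, y lies in at least two intervals. Each of these is either an input interval from the lists of C_i or a copy used in step 2(b). A first copy corresponds to the request that created it. A second copy corresponds to the request that fulfilled the promise, unless the promise is still open. Corresponding intervals have equal traces, and distinct copies correspond to distinct colored input intervals. Since fewer than P² promises are open, y lies in at least 2b′ − P² ≥ 2b − 3P¹² colored input intervals. □

### 4.4 Upper Bound for Arbitrary Inputs

Fix an integer q ≥ 365. The algorithm has *floors* 1, 2, …, all with disjoint colors. Put

$$P_j=2qj+1,\qquad K_j=q^2P_j^{13}.$$

Floor j consists of qP_j *bands*, each with qP_j¹² palettes. It thus has K_j palettes in total.

A floor receives an interval I together with a point x ∈ I. It either colors I, or passes I and a point of I to the next floor. Each arriving interval is given to floor 1 together with its left endpoint.

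**Points on a floor.** A point may *enter* a floor once, and it is then a *resident* until it *exits*. It exits either by being *cut* or by *finishing*. Its *rank* on floor j is the number of lower floors on which it was cut. The exited points divide the line into open intervals called *windows*.

**Bands.** Each band has a growing set of points called *walls*, which divide the line into open intervals called *rooms*. A point that exits the floor becomes a wall of every band. So every room lies inside a window.

Each room holds its own data for the palettes of the band, and is either idle or busy. An *idle* room holds, for each palette, one cell whose domain contains the room. A *busy* room holds a running session. Initially a band has one idle room with the initial cells. A point is *waiting* in a band if it has been named to a session of that band and is not a wall of that band.

When a new wall divides a room, each of the two new rooms gets a separate copy of the data. If the old room was busy and a new room contains no waiting point, then that room closes its session and becomes idle. To do so, it finishes all promises with dummies and keeps, for each palette, the cell whose domain contains the room. This cell exists because the session split only at named points, and none of these lies in the room.

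> **Algorithm 2: floor j processes (I, x).**
>
> 1. If I contains an exited point y, pass (I, y) to the next floor and stop.
> 2. If x has not entered the floor, it enters now. If its window then has 2q + 1 residents with the same rank as x, the middle one y of these is cut. If y ∈ I, pass (I, y) to the next floor and stop.
> 3. For i = 1, …, qP_j, do the following in band i.
>    - (a) If I contains a wall, set x to such a wall and go to the next band.
>    - (b) Otherwise I lies in a room. If the room is idle, start a session with P = P_j, with D equal to the room, and with all residents in the room as members.
>    - (c) If x is not a member of the room's session, make x a wall. We say that x *skips* band i.
>    - (d) If x is a member, send (I, x) to the session. If it colors I, stop. If it returns y, make y a wall and set x ← y.
> 4. The point x finishes. Pass (I, x) to the next floor.

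Throughout step 3, I contains no exited point, and x is a resident in I.

**Lemma 5.** *Every session on floor j has fewer than P_j members, and the coloring is proper.*

*Proof.* Step 2 keeps at most 2q residents of each rank in each window. The possible ranks are 0, …, j − 1. So a window has at most 2qj < P_j residents, and the same holds for a room.

Different bands use different colors. Suppose that I is colored in a room, and that an earlier interval I′ colored in the same band meets I. The interval I′ lay in a room when it was colored. Rooms are only ever divided, so that room contains the present one. Hence the coloring of I′ belongs to the sequence of splits that produced the data of the present room. By Lemma 3, I and I′ have different colors. □

**Lemma 6.** *A point that finishes floor j lies in at least 2(1 − 3/q)K_j input intervals colored on floor j.*

*Proof.* We first make two observations.

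- A resident that is a wall of band i, or is waiting in band i, is a wall of all earlier bands. This follows by induction: after iteration i of step 3 the point x is a wall of band i, and a session returns only points that were named to it.
- A busy room contains a waiting point whenever step 2 is executed. This follows from the rule for closing sessions.

By the first observation, a point is waiting in at most one band. A waiting point is a resident, since an exited point is a wall of every band.

Let h be a point that finishes floor j, and consider the moment just before h entered the floor. Suppose that h later skipped band i. The session it met there was started, possibly in a larger room, before h entered, since otherwise h would have been a member. So at that moment the room of band i containing h was busy. It contained a waiting point, which was a resident of the window containing h.

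Different bands give different waiting points, and the window had fewer than P_j residents. Hence h skips fewer than P_j bands.

The point h is a wall of every band and was not cut on this floor. In each band that it did not skip, it was therefore returned by a session. By Lemma 4, the number of intervals colored on floor j that contain h is at least

$$(qP_j-P_j)\big(2qP_j^{12}-3P_j^{12}\big)=(2q^2-5q+3)P_j^{13}\ \ge\ 2\big(1-\tfrac3q\big)K_j .\qquad\square$$

### 4.5 Number of Colors

A point enters floor j + 1 only after it has exited floor j. Thus a point that has exited floor J has been cut on, or has finished, each of the floors 1, …, J.

**Lemma 7.** *A point that has exited floor J has been cut on at most log ν + 2J/q of the floors 1, …, J.*

*Proof.* Fix a floor and a rank r. Consider the sum, over all windows, of

$$\max\{0,\ (\text{number of residents of rank } r \text{ in the window})-q\}.$$

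The entry of a point of rank r raises this sum by at most 1. A cut of a point of rank r lowers it by q + 1, and no other event raises it. Hence the number of points of rank r cut on this floor is at most 1/q times the number of points of rank r that entered it.

Give a point weight 1 when it enters floor 1, and double its weight whenever it is cut. A point of rank r then enters a floor with weight 2^r. By the previous paragraph, the total weight that exits a floor is at most 1 + 1/q times the total weight that entered it.

Only left endpoints enter floor 1, so the weight entering that floor is at most ν. A point that has exited floor J after r cuts therefore satisfies 2^r ≤ ν(1 + 1/q)^J. This gives r ≤ log ν + 2J/q. □

*Proof of Lemma 2.* The coloring is proper by Lemma 5. Put λ = log(2ν) ≥ 1 and S_J = K₁ + ⋯ + K_J. Since K_j/K_J ≥ (j/J)¹³ for j ≤ J, we have

$$S_J\ge JK_J/14. \tag{1}$$

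Suppose that some point has exited a floor J ≥ qλ. By Lemma 7, it was cut on at most 3J/q of the floors 1, …, J, and it finished all the others. Lemma 6 and (1) give

$$\omega\ \ge\ 2\Big(1-\frac3q\Big)\Big(S_J-\frac{3J}{q}K_J\Big)\ \ge\ 2\Big(1-\frac3q\Big)\Big(1-\frac{42}{q}\Big)S_J\ \ge\ 2\Big(1-\frac{45}{q}\Big)S_J. \tag{2}$$

In particular J is bounded, so every interval is eventually colored.

Now let J be the highest floor that some point has exited, with J = 0 if there is none. No interval gets beyond floor J + 1, so at most 5S_{J+1} colors are used.

(I) If J < qλ, then 5S_{J+1} ≤ 5(J + 1)K_{J+1} = O(q²⁹λ¹⁴).

(II) If J ≥ qλ, then J ≥ 365, and so K_{J+1} ≤ (1 + 1/J)¹³K_J ≤ 2K_J. By (1), this is at most 28S_J/q. Together with (2), we obtain

$$5S_{J+1}\ \le\ \frac52\cdot\frac{1+28/q}{1-45/q}\,\omega\ \le\ \Big(\frac52+\frac{365}{q}\Big)\omega\ \le\ \Big(\frac52+\varepsilon\Big)\omega .\qquad\square$$

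## 5. Concluding Remarks

For the removable knapsack problem, the advantage of integer data disappears in the limit [1]. For interval coloring it does not, and it is already present whenever the number of intervals is not too large. The last ω/2 colors in the bound of Kierstead and Trotter can be forced only by inputs whose length is exponential in a power of ω.

The transition from 5/2 to 3 happens while log n, or log N, lies between about ω^{1/14} and O(ω²). We have not located it more precisely. Our constants are very large, so the result is an asymptotic one. Outside the range of Corollary 1, our guarantee can be weaker than 3ω − 2. It is natural to ask whether (5/2 + ε)ω + O_ε(log n) colors suffice.

Our algorithm uses the endpoints of the intervals. We do not know whether a ratio below 3 is possible on inputs of polynomial length when the player sees only the intersection graph.

## References

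[1] H. Fujiwara, K. Hanji, and H. Yamamoto, "Online removable knapsack problem for integer-sized unweighted items," IEICE Transactions.

[2] K. Iwama and S. Taketomi, "Removable online knapsack problems," Proc. ICALP 2002, LNCS 2380, pp. 293–305, 2002.

[3] H. A. Kierstead and W. T. Trotter, "An extremal problem in recursive combinatorics," Congressus Numerantium, vol. 33, pp. 143–153, 1981.

[4] M. Chrobak and M. Ślusarek, "On some packing problem related to dynamic storage allocation," RAIRO Informatique Théorique et Applications, vol. 22, no. 4, pp. 487–499, 1988.

[5] J. Chybowska-Sokół, G. Gutowski, K. Junosza-Szaniawski, P. Mikos, and A. Polak, "Online coloring of short intervals," European Journal of Combinatorics, vol. 118, 103919, 2024.

[6] I. R. Curbelo, "Online coloring of short interval graphs and two-count interval graphs," arXiv:2412.17193.

[7] S. Leonardi and A. Vitaletti, "Randomized lower bounds for online path coloring," Proc. RANDOM 1998, LNCS 1518, 1998.

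[8] L. Epstein and M. Levy, "Online interval coloring and variants," Proc. ICALP 2005, LNCS 3580, pp. 602–613, 2005.

[9] R. Bayer and E. McCreight, "Organization and maintenance of large ordered indexes," Acta Informatica, vol. 1, pp. 173–189, 1972.
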